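# 1 Sharp asymptotics for nested Monte Carlo estimation of mutual information

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

In Bayesian experimental design, an experiment is scored by the mutual information between a parameter $\mathbf x$ and an outcome $\mathbf y$ (Lindley, 1956),

$$I=\mathbb E_{p(\mathbf x,\mathbf y)}\left[\log\frac{p(\mathbf y|\mathbf x)}{p(\mathbf y)}\right],$$

which we assume to be finite. When the likelihood can be evaluated but $p(\mathbf y)$ cannot, the Nested Monte Carlo (NMC) estimator replaces $p(\mathbf y)$ by an average of $m$ likelihoods. Its bias is governed by the likelihood ratio

$$U=\frac{p(\mathbf y|\mathbf x)}{p(\mathbf y)},\qquad \mathbf x,\mathbf y\sim p(\mathbf x)p(\mathbf y).$$

Our starting point is Theorem 1 of the essay *Statistical estimation of mutual information*, cited below as SEMI. It states that if $\mathbb E[U^{3p}]$ and $\mathbb E|\log U|^q$ are finite for Hölder conjugates $p,q$, then the bias is $\chi^2/(2m)+\mathcal O(m^{-3/2})$, where $\chi^2=\operatorname{Var}[U]$.

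We replace this sufficient condition by a necessary and sufficient one, at every order. For $\beta>0$, the expansion of the bias in powers of $1/m$ holds with remainder $\mathcal O(m^{-\beta})$ in every model with a given law of $U$ if and only if

$$\mathbb E\big[U^{\lfloor\beta\rfloor+1}\big]<\infty,\qquad \mathbb E|\log U|<\infty,\qquad \int_0^1\min\big\{\mathbb P(U\le u),\ \mathbb E[U;U>m]\big\}\frac{du}{u}=\mathcal O(m^{-\beta}).$$

If one assumes only that $\mathbb E[U^s]$ and $\mathbb E|\log U|^q$ are finite, the best exponent is $(s-1)(1-1/q)$, and we find the worst-case remainder together with its exact asymptotic constant. Under the hypotheses of SEMI this exponent is $3-1/p>2$. We also obtain the corresponding sharp result for the variance, and an expansion for Prior Contrastive Estimation that needs no logarithmic moment.

The first-order behaviour of NMC was studied by Rainforth et al. (2018), Zheng et al. (2018) and Beck et al. (2018). Goda et al. (2020) prove a bias of order $1/m$ when $s,q>2$ and $(s-2)(q-2)\ge4$; the exact threshold turns out to be $(s-2)(q-1)\ge1$. For one fixed $\mathbf y$, the bias is the gap of an importance weighted variational bound. In that setting, Domke and Sheldon (2018) obtain the first term from $2+\epsilon$ moments and an inverse moment, and Nowozin (2018) gives higher terms assuming all moments. Chérief-Abdellatif et al. (2025) obtain the first term of the data-averaged gap from conditional fourth moments. For nested expectations of functions with bounded derivatives, a class which excludes the logarithm, Giorgi et al. (2018) obtain $k$ terms from $2k+1$ moments. To our knowledge, neither a necessary and sufficient condition nor the optimal remainder was known.

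## 1.2 The Nested Monte Carlo estimator

Let $\mathbf x_i,\mathbf y_i\sim p(\mathbf x,\mathbf y)$ and $\mathbf x_{ij}\sim p(\mathbf x)$ be independent draws. The estimator (Ryan, 2003) is

$$A_{n,m}=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf y_i|\mathbf x_i)}{\frac1m\sum_{j=1}^m p(\mathbf y_i|\mathbf x_{ij})}.$$

Put $U_0=p(\mathbf y_1|\mathbf x_1)/p(\mathbf y_1)$, $U_j=p(\mathbf y_1|\mathbf x_{1j})/p(\mathbf y_1)$ and $\bar U_m=\frac1m\sum_{j=1}^mU_j$. Write $\mathbb E_{\mathbf y}$ for expectation given the outcome. Given the outcome, $U_1,U_2,\dots$ are i.i.d. copies of $U$, and $\mathbb E_{\mathbf y}[U]=1$. Moreover,

$$A_{1,m}=\log U_0-\log\bar U_m,\qquad \mathbb E[A_{n,m}]-I=-\mathbb E[\log\bar U_m]\in[0,\infty]. \tag{1}$$

**Coefficients.** Let $\kappa_r$ be the $r$th cumulant of $U$ given $\mathbf y$. For $f$ smooth near $1$, set $a_0(f)=f(1)$ and

$$a_j(f)=\sum_{i=1}^j\frac{f^{(i+j)}(1)}{i!}\sum_{\substack{r_1,\dots,r_i\ge2\\ r_1+\dots+r_i=i+j}}\ \prod_{l=1}^i\frac{\kappa_{r_l}}{r_l!}. \tag{2}$$

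These are the classical coefficients of the delta method. The $r$th conditional cumulant of $\bar U_m$ is $m^{1-r}\kappa_r$, so for a polynomial $P$ and bounded $U$ the moment–cumulant formula gives the finite sum

$$\mathbb E_{\mathbf y}[P(\bar U_m)]=\sum_{j\ge0}a_j(P)\,m^{-j}. \tag{3}$$

Let $c_j=\mathbb E[a_j(-\log)]$. By Proposition 6 below, this is finite when $\mathbb E[U^{j+1}]<\infty$. The first values are

$$c_1=\tfrac12\chi^2,\qquad c_2=\mathbb E\left[\tfrac34\kappa_2^2-\tfrac13\kappa_3\right],\qquad c_3=\mathbb E\left[\tfrac52\kappa_2^3-2\kappa_2\kappa_3+\tfrac14\kappa_4\right].$$

We study the remainder

$$R_k(m)=\mathbb E[A_{n,m}]-I-\sum_{j=1}^k\frac{c_j}{m^j}.$$

**Tail functionals.** Write $\log^-u=\max(0,-\log u)$ and define

$$F(u)=\mathbb P(U\le u),\qquad \tau(x)=\mathbb E[U;U>x],\qquad \Lambda(x)=\int_0^1\min\{F(u),\tau(x)\}\frac{du}u,$$

$$\delta_t(m)=\mathbb E\Big[U\min\big\{(U/m)^t,\ (U/m)^{\lfloor t\rfloor+1}\big\}\Big]\qquad(t\ge0).$$

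All of these depend only on the law of $U$. Directly from the definition,

$$\tau(m)\le\delta_t(m)\le m^{-t'}\,\mathbb E[U^{1+t'}]\qquad\text{for } t\le t'\le\lfloor t\rfloor+1, \tag{4}$$

and by dominated convergence,

$$\delta_t(m)=o(m^{-t})\qquad\text{if }\mathbb E[U^{1+t}]<\infty. \tag{5}$$

**Constructing models.** Let $z$ be a random variable, and let $(\mu_z)$ be a measurable family of mean-one laws on $[0,\infty)$ with quantile functions $Q_z$. Take $\mathbf x$ uniform on $[0,1)$ and $\mathbf y=(z,\omega)$ with $\omega\in[0,1)$. Relative to the product of the law of $z$ and Lebesgue measure, define

$$p(\mathbf y|\mathbf x)=Q_z\big((\mathbf x-\omega)\bmod 1\big).$$

This is a probability density for each $\mathbf x$. It has $p(\mathbf y)=1$, and $U$ has conditional law $\mu_z$. We can therefore specify a model by giving $z$ and $(\mu_z)$. We call the model *homogeneous* if $\mu_z$ does not depend on $z$.

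**Theorem 1** (Expectation of $A_{n,m}$)**.** *For each integer $k\ge0$ there is a constant $C_k$ such that the following hold whenever $\mathbb E[U^{k+1}]<\infty$.*

*(i) For every $m\ge1$,*

$$-C_k\delta_k(m)\le R_k(m)\le C_k\delta_k(m)+16\int_0^\infty e^{-v}\,\Lambda\Big(\frac m{16v}\Big)\,dv.$$

*(ii) There is a model with the same law of $U$ in which, for every $m\ge2$,*

$$R_k(m)\ge\tfrac18\Lambda(m)-C_k\delta_k(m).$$

*If $\mathbb E[\log^-U]=\infty$, the bias in this model is infinite for every $m$.*

*Proof.* Define

$$T_r(m)=\mathbb E\big[|\log\bar U_m|^r;\ \bar U_m\le\tfrac12\big].$$

Apply Proposition 6 given $\mathbf y$, with $f=-\log$ and $t=k$. Its constant does not depend on the conditional law, and $\delta_k$ is linear in that law. Averaging over $\mathbf y$ therefore gives

$$T_1(m)-C_k\delta_k(m)\le R_k(m)\le T_1(m)+C_k\delta_k(m). \tag{6}$$

(i) It remains to bound $T_1$ from above. As in Goda et al. (2020) and SEMI, we use the convexity of $\log^-$. Together with exchangeability, it gives

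$$T_1(m)\le\mathbb E\big[\log^-U_1;\ \bar U_m\le\tfrac12\big]\le\mathbb E\big[\log^-U_1;\ U_2+\dots+U_m\le m/2\big].$$

Let $N=N(\mathbf y)$ be the least $x\ge0$ with $\mathbb E_{\mathbf y}[U;U>x]\le1/8$. Markov's Inequality gives $\mathbb P(N>x)\le8\tau(x)$. The variable $U\mathbf 1\{U\le N\}$ has conditional mean at least $7/8$ and conditional second moment at most $N$. In particular $N\ge7/8$.

Take $\lambda=1/(4N)\le2/7$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb E_{\mathbf y}[e^{-\lambda U}]\le1-\tfrac78\lambda+\tfrac12\lambda^2N\le e^{-3\lambda/4}.$$

Hence

$$\mathbb P_{\mathbf y}(U_2+\dots+U_m\le m/2)\le e^{\lambda m/2-3\lambda(m-1)/4}\le2e^{-m/(16N)}.$$

By conditional independence,

$$T_1(m)\le2\,\mathbb E\big[e^{-m/(16N)}\log^-U\big]=2\int_0^\infty e^{-v}\,\mathbb E\Big[\log^-U;\ N>\frac m{16v}\Big]dv.$$

Part (i) follows because

$$\mathbb E[\log^-U;\ N>x]=\int_0^1\mathbb P(U\le u,\ N>x)\frac{du}u\le8\Lambda(x).$$

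(ii) The case $U\equiv1$ is trivial. Otherwise let $\mu$ be the law of $U$, and let $H=\mathbb E(1-U)_+=\mathbb E(U-1)_+>0$. We pair the smallest values of $U$ with the largest, using the two-point disintegration studied by Pinelis (2009). Choose quantile functions as follows:

- $u_-:(0,H)\to[0,1)$ is non-decreasing and maps Lebesgue measure to $(1-u)\mu(du)$ on $[0,1)$;
- $u_+:(0,H)\to(1,\infty)$ is non-increasing and maps Lebesgue measure to $(u-1)\mu(du)$ on $(1,\infty)$.

On $(0,H)$, give $z$ the density $h=(1-u_-)^{-1}+(u_+-1)^{-1}\ge1$, which has total mass $1-\mu(\{1\})$. Put the remaining mass on a point at which $U\equiv1$. For $z\in(0,H)$, let $\mu_z$ be the mean-one law on $\{u_-(z),u_+(z)\}$. Then

$$h\,\mu_z(\{u_\pm\})=\frac1{|u_\pm-1|},\qquad \mu_z(\{u_+\})=\frac{1-u_-}{u_+-u_-}\le\frac1{u_+}.$$

The first identity shows that $U$ has law $\mu$. Considering the event that all $m$ draws equal $u_-$, we find

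$$T_1(m)\ge\mathbb E[\log^-(2\bar U_m)]\ge\int_0^H\Big(1-\frac1{u_+}\Big)^m\log^-(2u_-)\,dz. \tag{7}$$

For $m\ge2$, the set $\{u_+>m\}$ is an initial interval of length $\mathbb E[U-1;U>m]\ge\tau(m)/2$. On this set $(1-1/u_+)^m\ge1/4$. For $u\le1/2$, the set $\{u_-\le u\}$ is an initial interval of length at least $F(u)/2$. Since $\log^-(2u_-)=\int_0^{1/2}\mathbf 1\{u_-\le u\}\,du/u$, we obtain

$$T_1(m)\ge\frac18\int_0^{1/2}\min\{F(u),\tau(m)\}\frac{du}u\ge\frac{\Lambda(m)-\tau(m)}8.$$

Now use (4) and (6), enlarging $C_k$.

Finally, suppose $\mathbb E[\log^-U]=\infty$. Then $\int_0^H\log^-(2u_-)\,dz=\mathbb E[(1-U)\log^-(2U)]=\infty$. The integrand is non-increasing, so its integral over $(0,H/2)$ is also infinite. On that interval $u_+\ge u_+(H/2)>1$, so (7) is infinite for every $m$. □

The term $\Lambda$ measures the cost of outcomes for which all $m$ draws miss the posterior. Proposition 8 shows that no such term is needed for a single fixed outcome. In the nested problem it is unavoidable, and it leads to our main result.

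**Theorem 2** (Necessary and sufficient conditions)**.** *Fix the law of $U$. Let $\beta>0$ and $k=\lfloor\beta\rfloor$.*

*(i) Suppose $\mathbb E[U^{k+1}]<\infty$. Then*

$$\mathbb E[A_{n,m}]=I+\sum_{j=1}^k\frac{c_j}{m^j}+\mathcal O(m^{-\beta})$$

*holds in every model with this law if and only if*

$$\mathbb E|\log U|<\infty\qquad\text{and}\qquad\Lambda(m)=\mathcal O(m^{-\beta}). \tag{8}$$

*The equivalence also holds with $o$ in place of $\mathcal O$ in both displays.*

*(ii) Suppose $\mathbb E[U^{k+1}]=\infty$. Then the bias in the homogeneous model is not within $\mathcal O(m^{-\beta})$ of any polynomial in $1/m$.*

*Proof.* We may assume $U\not\equiv1$, so that $\mathbb E[\log^-U]>0$. Since $\mathbb E[U]=1$, the expectation $\mathbb E|\log U|$ is finite exactly when $\mathbb E[\log^-U]$ is.

Suppose (8) holds. As $F\tau\le\min\{F,\tau\}\le F$, we have

$$\tau(x)\,\mathbb E[\log^-U]\le\Lambda(x)\le\mathbb E[\log^-U].$$

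By monotonicity, $\Lambda(x)+\tau(x)\le Cx^{-\beta}$ for all real $x>0$. The integral in Theorem 1(i) is therefore $\mathcal O(m^{-\beta})$.

It remains to bound $\delta_k$. If $\beta=k$, then $\delta_k(m)=o(m^{-\beta})$ by (5). If $k<\beta<k+1$, then Fubini's Theorem gives

$$\delta_k(m)=\int_0^1(k+1)v^k\tau(mv)\,dv+\int_1^\infty kv^{k-1}\tau(mv)\,dv=\mathcal O(m^{-\beta}).$$

In the $o$ version, dominated convergence turns these bounds into $o(m^{-\beta})$. This proves sufficiency.

Conversely, suppose the expansion holds in every model with the given law. Theorem 1(ii) gives $\mathbb E[\log^-U]<\infty$. We claim that $\delta_k(m)$ is $\mathcal O(m^{-\beta})$, or $o(m^{-\beta})$ in the $o$ version. If $\beta=k$, this follows from (5). If $\mathbb E[U^{k+2}]<\infty$, it follows from (4). Otherwise, Proposition 8 gives $|R_k(m)|\asymp\delta_k(m)$ in the homogeneous model, which proves the claim. Theorem 1(ii) now gives the required bound on $\Lambda(m)$.

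For (ii), we may assume that the bias is finite for some $m$. Let $l<k$ be the largest integer with $\mathbb E[U^{l+1}]<\infty$. By Proposition 8, $R_l(m)=o(m^{-l})$ and $m^{l+1}|R_l(m)|\to\infty$. If the bias were a polynomial in $1/m$ up to $\mathcal O(m^{-\beta})$, so would $R_l(m)$ be. Since $\beta\ge l+1$, the first property would then force $R_l(m)=\mathcal O(m^{-l-1})$, contradicting the second. □

We next specialise to moment conditions. For $s,q\in(1,\infty)$ and $V,W>0$, let $\mathcal M$ be the class of models with

$$\mathbb E[U^s]\le1+V,\qquad \mathbb E[(\log^-U)^q]\le W.$$

For $r\in\{1,2\}$ with $r<q$, define

$$\gamma_r=(s-1)\Big(1-\frac rq\Big),\qquad \Gamma_r=\Big(\frac{\gamma_r}e\Big)^{\gamma_r}V^{1-r/q}\,W^{r/q}.$$

**Theorem 3** (Exact worst-case remainder)**.** *Let $k=\lfloor\gamma_1\rfloor$. Each model in $\mathcal M$ has $R_k(m)=o(m^{-\gamma_1})$, and*

$$\lim_{m\to\infty}m^{\gamma_1}\sup_{\mathcal M}|R_k(m)|=\Gamma_1.$$

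*For each $\beta>\gamma_1$, there is a model with $\mathbb E[U^s]+\mathbb E|\log U|^q<\infty$ in which $R_k(m)$ is not $\mathcal O(m^{-\beta})$.*

*Proof.* Take $t'=\min(k+1,s-1)>\gamma_1$ in (4). Then (6) gives $R_k(m)=T_1(m)+\mathcal O(m^{-t'})$ uniformly on $\mathcal M$. The first two claims follow from Lemma 7.

For the last claim we may assume $\beta<k+1$. Choose $s'>s$ and $q'>q$ with $(s'-1)(1-1/q')<\beta$. Take a mean-one law such that, for some small $c>0$ and all large $x$,

$$\mathbb P(U>x)=cx^{-s'},\qquad \mathbb P(\log^-U\ge x)=cx^{-q'}.$$

Both required moments are finite, and $\tau(m)\asymp m^{1-s'}$. For large $m$,

$$\Lambda(m)=\int_0^\infty\min\{\mathbb P(\log^-U\ge x),\tau(m)\}\,dx\ge c^{1/q'}\tau(m)^{1-1/q'}.$$

This is not $\mathcal O(m^{-\beta})$, so Theorem 2 supplies the model. □

To compare with SEMI, let $p=q/(q-1)$ and assume $\mathbb E|\log U|^q<\infty$.

- A finite $s$th moment guarantees a bias of $\chi^2/(2m)+o(1/m)$ exactly when $s\ge1+p$.
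- It guarantees the conclusion of Theorem 1 of SEMI exactly when $s\ge1+3p/2$.
- With $s=3p$, as assumed in SEMI, we obtain the following, and the exponent cannot be increased:

$$\mathbb E[A_{n,m}]=I+\frac{\chi^2}{2m}+\frac{c_2}{m^2}+o\big(m^{-(3-1/p)}\big).$$

For example, let $(\mathbf x,\mathbf y)$ be bivariate Gaussian with correlation $0<|\rho|<1$. All moments of $\log U$ are finite, and a Gaussian integral shows that $\mathbb E[U^s]<\infty$ exactly when $(s-1)|\rho|<1$. Theorem 1 of SEMI thus requires $|\rho|<1/2$. Theorem 3 covers every $\rho$, with remainder $o(m^{-\beta})$ for any $0<\beta<1/|\rho|$.

The decomposition (6) also handles hypotheses on conditional moments. At a fixed parameter value, the assumption of Chérief-Abdellatif et al. (2025) reads

$$\mathbb E\Big[(\mathbb E_{\mathbf y}U^4)^{3/4}\big(1+(\mathbb E_{\mathbf y}|\log U|^4)^{1/4}\big)\Big]<\infty.$$

It implies $\mathbb E[U^3]<\infty$. Proposition 6 gives $\mathbb P_{\mathbf y}(\bar U_m\le1/2)\le Cm^{-3}\mathbb E_{\mathbf y}[U^4]$, so convexity and the conditional Hölder Inequality give $T_1(m)=\mathcal O(m^{-9/4})$. Their assumption therefore already yields the second-order expansion $R_2(m)=o(m^{-2})$.

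We turn to the variance. Let $D=\mathbb E_{\mathbf y}[U\log U]$, so that $\mathbb E[D]=I$, and define

$$v_j=\mathbb E[a_j(\log^2)]+2\,\mathbb E[(D-I)\,a_j(-\log)]-\sum_{i=1}^{j-1}c_ic_{j-i}.$$

In particular, $v_1=\chi^2+\operatorname{Cov}(D,\kappa_2)$, in agreement with Theorem 2 of SEMI.

**Theorem 4** (Variance of $A_{n,m}$)**.** *Let $q>2$ and $k=\lfloor\gamma_2\rfloor$, and define $S(m)$ by*

$$n\operatorname{Var}[A_{n,m}]=\operatorname{Var}[\log U_0]+\sum_{j=1}^k\frac{v_j}{m^j}+S(m).$$

*Each model in $\mathcal M$ has $S(m)=o(m^{-\gamma_2})$, and $m^{\gamma_2}\sup_{\mathcal M}|S(m)|\to\Gamma_2$.*

*Proof.* Put $X=-\log\bar U_m$. Both $X$ and $\log U_0$ are square integrable, and they are independent given the outcome. By (1),

$$n\operatorname{Var}[A_{n,m}]=\operatorname{Var}[\log U_0]+\mathbb E[X^2]+2\,\mathbb E[(D-I)X]-\mathbb E[X]^2. \tag{9}$$

All estimates below are uniform on $\mathcal M$.

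Choose $t$ with $\gamma_2<t<\min(k+1,s-1)$, and let $M=\mathbb E_{\mathbf y}[U^s]\ge1$. Jensen's Inequality under the probability measure $U\,d\mathbb P_{\mathbf y}$ gives

$$0\le D\le\frac{\log M}{s-1},\qquad \mathbb E_{\mathbf y}[U^{1+t}]\le M^{t/(s-1)}.$$

Thus every moment of $D$ is bounded, and $(1+|D-I|)\,\mathbb E_{\mathbf y}[U^{1+t}]\le CM$. We may therefore apply Proposition 6 given $\mathbf y$, with $f=-\log$ and $f=\log^2$, and integrate against $1$ or $D-I$. This expands the contribution of $\{\bar U_m>1/2\}$ to each expectation in (9), with bounded coefficients and error $\mathcal O(m^{-t})$.

The event $G=\{\bar U_m\le1/2\}$ has probability $\mathcal O(m^{1-s})$, by Proposition 6 and (4). Its contribution to $\mathbb E[X^2]$ is $T_2(m)$. By convexity and Hölder's Inequality, its contributions to the other two expectations are at most

$$\big\|1+|D-I|\big\|_{2q}\ \|\log^-U\|_q\ \mathbb P(G)^{1-3/(2q)}=o(m^{-\gamma_2}).$$

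Collecting powers of $1/m$ in (9), and using $k+1>\gamma_2$, gives $S(m)=T_2(m)+o(m^{-\gamma_2})$. Lemma 7 completes the proof. □

Theorem 2 of SEMI assumes $3p$ moments of $U$ and $2q$ moments of $\log U$, for conjugate $p,q$. Under those assumptions, Theorem 4 supplies a second term and improves the remainder exponent from $3/2$ to $3-1/p$.

## 1.3 Prior Contrastive Estimation

The Prior Contrastive Estimation estimator (Foster et al., 2020) includes the generating parameter in the inner average:

$$B_{n,m}=\frac1n\sum_{i=1}^n\log\frac{p(\mathbf y_i|\mathbf x_i)}{\frac1{m+1}\big(p(\mathbf y_i|\mathbf x_i)+\sum_{j=1}^mp(\mathbf y_i|\mathbf x_{ij})\big)}.$$

Its expansion needs no condition on the lower tail. Let $d_j=\mathbb E[a_j(x\log x)]$, so that $d_1=\chi^2/2$ and $d_2=\mathbb E[\kappa_2^2/4-\kappa_3/6]$.

**Theorem 5** (Expectation of $B_{n,m}$)**.** *Suppose $\mathbb E[U^s]<\infty$ for some $s>1$. Then, with a constant $C_s$ depending only on $s$,*

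$$\Bigg|\mathbb E[B_{n,m}]-I+\sum_{j=1}^{\lfloor s-1\rfloor}\frac{d_j}{(m+1)^j}\Bigg|\le C_s\,\delta_{s-1}(m+1)=o\big(m^{-(s-1)}\big).$$

*Proof.* Given the outcome, the law of $U_0$ has density $u$ relative to the law of $U$. By exchangeability,

$$I-\mathbb E[B_{n,m}]=\mathbb E\Big[\log\frac{U_0+\dots+U_m}{m+1}\Big]=\mathbb E[U_{m+1}\log\bar U_{m+1}]=\mathbb E[\bar U_{m+1}\log\bar U_{m+1}].$$

Apply Proposition 6 given $\mathbf y$, with $f(x)=x\log x$ and $t=s-1$. Since $f$ is bounded on $[0,1/2]$, the event $\{\bar U_{m+1}\le1/2\}$ contributes at most $C\delta_{s-1}(m+1)$. Finish with (5). □

Theorem 4 of SEMI gives the first term with remainder $\mathcal O(m^{-3/2})$, assuming more than three moments of $U$ and a logarithmic moment. By Theorem 5, the single assumption $\mathbb E[U^{5/2}]<\infty$ is enough.

## 1.4 A uniform delta method for the natural logarithm

This section proves the three tools used above. None of them relies on Theorems 1–5. In Propositions 6 and 8 there is no outcome $\mathbf y$: the variables $U,U_1,U_2,\dots$ are i.i.d. and non-negative with mean one.

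The first tool is a delta method whose error is linear in the law of $U$, which is what allows it to be averaged over outcomes. Truncation is a classical route to expansions under weak moment conditions (see Götze and Hipp, 1978). Here we combine it with Lyapunov's Inequality under the size-biased law. We also use the inequality of Rosenthal (1970): for independent $X_j\ge0$ and $r\ge1$,

$$\mathbb E\Big(\sum_jX_j\Big)^r\le C_r\Big[\Big(\sum_j\mathbb E X_j\Big)^r+\sum_j\mathbb E X_j^r\Big].$$

**Proposition 6** (Uniform delta method)**.** *Let $t\ge0$ and $k=\lfloor t\rfloor$. Let $f$ be smooth on $(0,\infty)$ with $\sup_{x\ge1/2}x^{-t}|f'(x)|<\infty$. There is a constant $C$, depending only on $f$ and $t$, such that whenever $\mathbb E[U^{1+t}]<\infty$ and $m\ge1$,*

$$|a_j(f)|\le C\,\mathbb E[U^{j+1}]\quad(j\le k),\qquad \mathbb P(\bar U_m\le\tfrac12)\le C\delta_t(m),$$

$$\Bigg|\mathbb E\big[f(\bar U_m);\ \bar U_m>\tfrac12\big]-\sum_{j=0}^k\frac{a_j(f)}{m^j}\Bigg|\le C\delta_t(m).$$

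*Proof.* Write $\delta=\delta_t(m)$ and $\nu_w=\mathbb E[U(U/m)^w]$.

*Step 1: the coefficients.* For non-negative integers $i,w_1,\dots,w_l$, call $m^{-i}\nu_{w_1}\cdots\nu_{w_l}$ a monomial of weight $i+w_1+\dots+w_l$. Expressing cumulants through moments shows that $m^{1-r}\kappa_r$ is a fixed linear combination of monomials of weight $r-1$. By (2), for any $g$ smooth near $1$, the quantity $m^{-j}a_j(g)$ is a linear combination of monomials of weight $j$, with coefficients depending only on $g$ and $j$.

Let $j\ge1$. Lyapunov's Inequality under $U\,d\mathbb P$ gives $\nu_w\le\nu_j^{w/j}$ for $w\le j$. Also $1/m\le\nu_1$, because $\mathbb E[U^2]\ge1$. Every monomial of weight $j$ is therefore at most $\nu_j$, and

$$m^{-j}|a_j(g)|\le C\nu_j. \tag{10}$$

This is trivial for $j=0$, so the first claim is proved.

For the other two claims, it suffices to show

$$\Big|\mathbb E[g(\bar U_m)]-\sum_{j=0}^ka_j(g)m^{-j}\Big|\le C\delta \tag{11}$$

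for each $g:[0,\infty)\to\mathbb R$ that is smooth near $1$ and satisfies $|g(x)-g(x')|\le C|x-x'|(1+x+x')^t$. Indeed, $g(x)=(3-4x)_+$ gives the probability bound, and then $g(x)=f(\max(x,1/2))$ gives the expansion.

For $0\le w\le t$ we have $\nu_w\le1+\delta$, and Rosenthal's inequality gives $\mathbb E(1+\bar U_m)^{1+t}\le C(1+\delta)$. Together with (10), this proves (11) when $\delta\ge1$. From now on let $\delta<1$.

*Step 2: truncation.* Put $\epsilon=\mathbb E(U-m)_+\le\delta$ and $U'=\min(U,m)+\epsilon$. Then $\mathbb E[U']=1$ and $0\le U'\le2m$. Primes will denote quantities built from $U'$. We have

$$\bar U'_m\le\bar U_m+1,\qquad |\bar U_m-\bar U'_m|\le\epsilon+\frac1m\sum_{j=1}^m(U_j-m)_+.$$

Using exchangeability, and then separating $U_1/m$ from the independent remainder of $\bar U_m$,

$$\begin{aligned}\mathbb E|g(\bar U_m)-g(\bar U_m')|&\le C\epsilon+C\,\mathbb E\big[(U_1-m)_+(1+\bar U_m)^t\big]\\&\le C\epsilon+C\,\mathbb E\big[(U-m)_+(U/m)^t\big]\le C\delta.\end{aligned} \tag{12}$$

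On $\{U\le m\}$ we have $|U'-U|=\epsilon$. On $\{U>m\}$ we have $|U'-U|\le U$ and $U'\le2U$. For integers $w\le k$, the Mean Value Theorem gives

$$|\nu_w'-\nu_w|\le C\epsilon+C\,\mathbb E[U(U/m)^w;\ U>m]\le C\delta.$$

Since $\nu_w\le2$ and $\nu_w'\le2^w$, the polynomial form found in Step 1 implies

$$m^{-j}|a_j'(g)-a_j(g)|\le C\delta\qquad(j\le k). \tag{13}$$

For the higher moments,

$$\nu'_{k+1}\le Cm^{-k-1}\big(\mathbb E[\min(U,m)^{k+2}]+\epsilon\big)\le C\delta,\qquad \nu_j'\le2^{j-k-1}\nu'_{k+1}\quad(j>k). \tag{14}$$

*Step 3: Taylor expansion.* Let $P$ be the Taylor polynomial of $g$ at $1$ of degree $2k+1$, and let $P_*(x)=(x-1)^{2k+2}$. Then $|g-P|\le CP_*$ on $[0,\infty)$. Near $1$ this is Taylor's Theorem. Elsewhere it follows from $|g(x)|\le C(1+x)^{1+t}$ and $1+t\le2k+2$.

Apply (3) to $P$ and $P_*$, with $U'$ in place of $U$. The coefficient $a_j'$ involves derivatives of order at most $2j$. Hence $a_j'(P)=a_j'(g)$ and $a_j'(P_*)=0$ for $j\le k$. Each of the finitely many terms with $j>k$ is at most $C\delta$ in absolute value, by (10) and (14). Therefore

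$$\Big|\mathbb E[g(\bar U_m')]-\sum_{j=0}^ka_j'(g)m^{-j}\Big|\le C\delta.$$

Combining this with (12) and (13) proves (11). □

The second tool gives the worst case of $T_r(m)=\mathbb E[|\log\bar U_m|^r;\ \bar U_m\le1/2]$ in the nested setting.

**Lemma 7** (Worst-case lower tail)**.** *Let $r\in\{1,2\}$ with $r<q$. Each model in $\mathcal M$ has $T_r(m)=o(m^{-\gamma_r})$, and $m^{\gamma_r}\sup_{\mathcal M}T_r(m)\to\Gamma_r$.*

*Proof.* Write $\theta=1-r/q$ and $\gamma=\gamma_r=(s-1)\theta$. Proposition 6, averaged over $\mathbf y$, gives $\mathbb P(\bar U_m\le1/2)\le C\delta_{s-1}(m)$. By convexity and Hölder's Inequality, $T_r(m)\le CW^{r/q}\delta_{s-1}(m)^\theta$. The first claim follows from (5).

*Upper bound.* The event $\{m^{-2}<\bar U_m\le1/2\}$ contributes at most $C(\log m)^rm^{1-s}=o(m^{-\gamma})$, uniformly on $\mathcal M$. On $\{\bar U_m\le m^{-2}\}$, every $U_j$ is at most $1/m$. Let $\pi=\mathbb P_{\mathbf y}(U>1/m)$. By convexity, exchangeability and Hölder's Inequality, this event contributes at most

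$$\mathbb E\big[(\log^-U_1)^r(1-\pi)^{m-1}\big]\le W^{r/q}\,\mathbb E\big[e^{-(m-1)\pi/\theta}\big]^\theta. \tag{15}$$

With $M=\mathbb E_{\mathbf y}[U^s]\ge1$, another use of Hölder's Inequality gives

$$1-1/m\le\mathbb E_{\mathbf y}[U;U>1/m]\le M^{1/s}\pi^{1-1/s}. \tag{16}$$

Fix $b>1$ and let $m\ge2$. On $\{M\le b\}$, (16) bounds $\pi$ below by a positive constant. This set makes a uniformly exponentially small contribution to the last expectation in (15).

On $\{M>b\}$, use $e^{-x}\le\big(\frac{s-1}{ex}\big)^{s-1}$, then (16), then $M\le\frac b{b-1}(M-1)$. This gives

$$e^{-(m-1)\pi/\theta}\le\Big(\frac{\gamma}{e(m-1)}\Big)^{s-1}\Big(1-\frac1m\Big)^{-s}\frac b{b-1}(M-1).$$

Since $\mathbb E[M-1]\le V$, we obtain

$$\limsup_{m\to\infty}m^\gamma\sup_{\mathcal M}T_r(m)\le\Big(\frac b{b-1}\Big)^\theta\Gamma_r.$$

Now let $b\to\infty$.

*Lower bound.* For large $m$, set $\pi=\gamma/m$, $w=V\pi^{s-1}$ and $L=(W/w)^{1/q}$. With probability $1-w$, let the conditional law of $U$ be the point mass at $1$. With probability $w$, let it put mass $1-\pi$ at $e^{-L}$ and mass $\pi$ at the point of $[1,1/\pi]$ that makes the mean one. Then

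$$\mathbb E[U^s]\le1+w\pi^{1-s}=1+V,\qquad \mathbb E[(\log^-U)^q]\le wL^q=W,$$

so the model lies in $\mathcal M$. Considering the event that all draws equal $e^{-L}$ gives

$$T_r(m)\ge wL^r(1-\pi)^m=(1+o(1))\,\Gamma_r\,m^{-\gamma}.\qquad\square$$

The last tool identifies the remainder for a single law, that is, in a homogeneous model. It needs no regularity of the tail. The proof uses Frullani's integral for the logarithm, whose use for sums of random variables is developed by Merhav and Sason (2020). Daudel and Roueff (2024) use related Laplace transform identities for importance weights. Define

$$\psi_k(x)=(-1)^k\int_0^x\frac{u^{k+1}}{1+u}\,du.$$

Since $|\psi_k(x)|\asymp\min(x^{k+1},x^{k+2})$, we have $m\,|\mathbb E\,\psi_k(U/m)|\asymp\delta_k(m)$.

**Proposition 8** (Exact remainder for a single law)**.** *Let $k\ge0$ be an integer. Suppose $\mathbb E[U^{k+1}]<\infty$ and $\mathbb E|\log\bar U_{m_0}|<\infty$ for some $m_0$. Then*

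$$R_k(m)=-\mathbb E[\log\bar U_m]-\sum_{j=1}^k\frac{a_j(-\log)}{m^j}=\mathcal O(\delta_k(m))=o(m^{-k}).$$

*If also $\mathbb E[U^{k+2}]=\infty$, then*

$$R_k(m)=(1+o(1))\,m\,\mathbb E\,\psi_k(U/m),$$

*and in particular $|R_k(m)|\asymp\delta_k(m)$ and $m^{k+1}|R_k(m)|\to\infty$.*

*Proof.* By monotone convergence,

$$m^{k+1}\delta_k(m)=\mathbb E\min(mU^{k+1},U^{k+2})\ \uparrow\ \mathbb E[U^{k+2}]\in[1,\infty]. \tag{17}$$

Let $\varphi(u)=\mathbb E[e^{-uU}]$. For $m\ge m_0$ we have $\bar U_m\ge(m_0/m)\bar U_{m_0}$, so $\log\bar U_m$ is integrable. The integrand in $-\log x=\int_0^\infty(e^{-vx}-e^{-v})\,dv/v$ has one sign for each $x$, so Fubini's Theorem gives

$$-\mathbb E[\log\bar U_m]=\int_0^\infty\big(\varphi(v/m)^m-e^{-v}\big)\frac{dv}v. \tag{18}$$

For fixed $\eta>0$, the range $v>\eta m$ makes an exponentially small contribution. Indeed, $\varphi(\eta)<1$ and

$$\int_\eta^\infty\varphi(u)^m\frac{du}u\le\varphi(\eta)^{m-m_0}\int_\eta^\infty\varphi(u)^{m_0}\frac{du}u,$$

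where the last integral is finite by (18) at $m_0$.

Put $e_k(x)=e^{-x}-\sum_{i=0}^{k+1}(-x)^i/i!$ and $\xi(u)=\mathbb E[e_k(uU)]$. On $(0,\infty)$, the function $e_k$ has sign $(-1)^k$, and $|e_k(x)|\asymp\min(x^{k+1},x^{k+2})$. Consequently

$$m|\xi(v/m)|\le C(v^{k+1}+v^{k+2})\,\delta_k(m). \tag{19}$$

Also, as $u\to0$, we have $\xi(u)=o(u^{k+1})$. The ratio $|\xi(u)|/u^{k+2}$ stays bounded away from zero, and it tends to infinity if $\mathbb E[U^{k+2}]=\infty$.

Taking the logarithm of the moment expansion of $\varphi$ gives

$$\log\varphi(u)=-u+K(u)+\tilde\xi(u),$$

where

$$K(u)=\sum_{i=2}^{k+1}\frac{\kappa_i(-u)^i}{i!},\qquad \tilde\xi(u)=(1+o(1))\,\xi(u)+\mathcal O(u^{k+2}).$$

Choose $\eta$ so that $|K(u)|+|\tilde\xi(u)|\le u/2$ and $|\tilde\xi(u)|\le C|\xi(u)|$ on $(0,\eta]$. For $v\le\eta m$, write

$$\varphi(v/m)^m-e^{-v}=e^{-v}\big(e^{mK(v/m)}-1\big)+e^{-v+mK(v/m)}\big(e^{m\tilde\xi(v/m)}-1\big). \tag{20}$$

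In the first term, $|mK(v/m)|\le\min(v/2,\,Cv^2/m)$. Hence

$$e^{mK(v/m)}-1=\sum_{i=1}^k\frac{(mK(v/m))^i}{i!}+\mathcal O\big((v^2/m)^{k+1}e^{v/2}\big).$$

Integrate against $e^{-v}dv/v$. For the polynomial part, the range can be extended to $(0,\infty)$ with exponentially small error. Now $\int_0^\infty(-v)^re^{-v}\,dv/v=(-1)^r(r-1)!$ is the $r$th derivative of $-\log$ at $1$. Comparing with (2), the first term of (20) contributes

$$\sum_{j=1}^ka_j(-\log)\,m^{-j}+\mathcal O(m^{-k-1}).$$

By (19), the second term of (20) is at most $Ce^{-v/2}(v^{k+1}+v^{k+2})\,\delta_k(m)$ in absolute value. Together with (17) and (5), this proves the first claim.

Suppose now that $\mathbb E[U^{k+2}]=\infty$. Then $\tilde\xi(u)/\xi(u)\to1$ as $u\to0$, and $m^{-k-1}=o(\delta_k(m))$ by (17). For each fixed $v$, the second term of (20) equals $e^{-v}m\,\xi(v/m)+o(\delta_k(m))$. After division by $\delta_k(m)$, the bound just given allows dominated convergence, so

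$$R_k(m)=m\int_0^\infty e^{-v}\xi(v/m)\frac{dv}v+o(\delta_k(m)).$$

Finally,

$$\int_0^\infty e^{-v}e_k(vx)\frac{dv}v=-\log(1+x)-\sum_{i=1}^{k+1}\frac{(-x)^i}i=\psi_k(x).$$

Since $e_k$ has one sign, Fubini's Theorem shows that the main term equals $m\,\mathbb E\,\psi_k(U/m)$. This has exact order $\delta_k(m)$, and the remaining claims follow from (17). □

## References

Joakim Beck, Ben Mansour Dia, Luis F. R. Espath, Quan Long, and Raúl Tempone. Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain. *Computer Methods in Applied Mechanics and Engineering*, 334:523–553, 2018.

Badr-Eddine Chérief-Abdellatif, Randal Douc, Arnaud Doucet, and Hugo Marival. On the asymptotics of importance weighted variational inference. *arXiv preprint arXiv:2501.08477*, 2025.

Kamélia Daudel and François Roueff. Learning with importance weighted variational inference. *arXiv preprint arXiv:2410.12035*, 2024.

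Justin Domke and Daniel Sheldon. Importance weighting and variational inference. In *Advances in Neural Information Processing Systems*, 2018.

Adam Foster, Martin Jankowiak, Matthew O'Meara, Yee Whye Teh, and Tom Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. In *International Conference on Artificial Intelligence and Statistics*, pages 2959–2969, 2020.

Daphné Giorgi, Vincent Lemaire, and Gilles Pagès. Weak error for nested multilevel Monte Carlo. *arXiv preprint arXiv:1806.07627*, 2018.

Takashi Goda, Tomohiko Hironaka, and Takeru Iwamoto. Multilevel Monte Carlo estimation of expected information gains. *Stochastic Analysis and Applications*, 38(4):581–600, 2020.

Friedrich Götze and Christian Hipp. Asymptotic expansions in the central limit theorem under moment conditions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 42:67–87, 1978.

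Dennis V. Lindley. On a measure of the information provided by an experiment. *The Annals of Mathematical Statistics*, 27:986–1005, 1956.

Neri Merhav and Igal Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 22(1):51, 2020.

Sebastian Nowozin. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. In *International Conference on Learning Representations*, 2018.

Iosif Pinelis. Optimal two-value zero-mean disintegration of zero-mean random variables. *Electronic Journal of Probability*, 14:663–727, 2009.

Tom Rainforth, Rob Cornish, Hongseok Yang, Andrew Warrington, and Frank Wood. On nesting Monte Carlo estimators. In *International Conference on Machine Learning*, pages 4267–4276, 2018.

Haskell P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

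Kenneth J. Ryan. Estimating expected information gains for experimental designs with application to the random fatigue-limit model. *Journal of Computational and Graphical Statistics*, 12(3):585–603, 2003.

SEMI. *Statistical estimation of mutual information.* Section 4 of the essay collection beginning with *Bayesian experimental design for model selection: variational and classification approaches*. Manuscript.

Sue Zheng, Jason Pacheco, and John Fisher. A robust approach to sequential information theoretic planning. In *International Conference on Machine Learning*, pages 5941–5949, 2018.
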